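\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\ci}{\perp\!\!\!\perp}

\title{Conditional Independence in Neural Embeddings\\ via a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Trager, Achille, Perera, Zancato and
Soatto, which characterizes conditional independence in a softmax model by
orthogonality between interaction components of its input and output
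embeddings. The proof works directly from the definitions and covers the full
statement. Its main step is to multiply the logits by the term that should
vanish and to sum over all inputs and outputs. What remains is a sum of squares
equal to zero.
\end{abstract}

\section{Introduction}

Classifiers, language models and vision-language models typically end in the
same operation: they compare an input vector with candidate output vectors and
apply a softmax. Any statistical regularity that such a model captures must
therefore be expressed by these vectors. Knowing how it is expressed helps to
explain the linear patterns seen in trained embeddings, such as the
parallelograms formed by word analogies~\cite{mikolov}.

For conditional independence, Trager, Achille, Perera, Zancato and
Soatto~\cite[Theorem~3]{source} gave a complete answer. They split each
embedding into \emph{interaction components}, one for each set of variables,
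and showed that an independence relation holds exactly when certain input
components are orthogonal to certain output components. Their proof constructs
projections onto the components, computes their action on the logits, and uses
M\"obius inversion to decide which ones vanish.

This note shows that these steps can be skipped. It is enough to know that a
function that sums to zero over some variable is orthogonal to every function
that does not involve that variable. Applied to the inner product of two
components, this rule turns conditional independence into the vanishing of a
sum of squares. The resulting proof takes about half a page and invokes no
outside result.

\section{Related work}

Linear structure in embeddings has been explained through latent variable
models of text~\cite{arora}, through the softmax objective and gradient
descent~\cite{jiang}, and recently through the demands of compositional
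generalization~\cite{uselis}. Additive embeddings were related to independence
of factors in~\cite{meanings}. The work closest to ours is~\cite{source}, from
which we take the setting, the definitions and the theorem. Our proof that
orthogonality implies independence groups terms as that paper does, and applies
the grouping to a centered version of the joint distribution used
in~\cite[Section~4]{meanings}. The main simplification is in the other
implication.

For a single positive distribution, it is classical that two groups of
variables are independent given the rest exactly when all log-linear
interactions involving both groups vanish. See~\cite{darroch,lauritzen,whittaker}
for the theory and~\cite[Lemma~2.7]{evans} for a statement in this form.
M\"obius inversion is the usual tool here, as in proofs of the
Hammersley--Clifford theorem~\cite{lauritzen,gill}. We do not use this
criterion, which is a special case of the theorem.

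Finally, interaction decompositions are also known as ANOVA or Hoeffding
decompositions~\cite{hoeffding,efron}. Their construction from commuting
projections is treated in~\cite{kuo}. The cancellation rule that we rely on is
the standard reason why ANOVA terms are orthogonal, and we claim no novelty for
it. Our contribution is the observation that this rule, applied directly to the
inner products of components, replaces the intermediate results
of~\cite{source}.

\section{Preliminaries}

Let $\X=\X_1\times\cdots\times\X_m$ and $\Y=\Y_1\times\cdots\times\Y_n$ be
products of nonempty finite sets, and let $V$ be a real inner product space.
Any two maps $\vu:\X\to V$ and $\vv:\Y\to V$ define a softmax model
\begin{equation}\label{eq:model}
P(y\mid x)=\frac{\exp\langle\vu(x),\vv(y)\rangle}{N(x)},
\qquad
N(x)=\sum_{y'\in\Y}\exp\langle\vu(x),\vv(y')\rangle .
\end{equation}
We put $z=(x,y)$ and index its coordinates by the disjoint union
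$[m]\sqcup[n]$. The letter $O$ denotes the set of output indices, that is, the
copy of $[n]$. For a set $H$ of indices, $z_H=(z_i)_{i\in H}$, and $Z_H$ is the
corresponding random variable.

Let $A,B,C$ partition the indices, with empty parts allowed. As
in~\cite{source}, the notation
\[
Z_A\ci Z_B\mid_X Z_C
\]
means that, for \emph{some} strictly positive distribution $p$ on $\X$, the
joint distribution $q(x,y)=p(x)P(y\mid x)$ makes $Z_A$ and $Z_B$ conditionally
independent given $Z_C$.

\section{Interaction decompositions}

Consider a map $\vw$ from a finite product $\Z=\Z_1\times\cdots\times\Z_k$ to a
real vector space. We say that $\vw$ \emph{ignores} $z_i$ if changing that
coordinate never changes its value. For $I\subset[k]$, we call $\vw$ \emph{pure
of type $I$} if
\begin{enumerate}
\item $\vw$ ignores $z_i$ for each $i\notin I$;
\item $\sum_{z_i\in\Z_i}\vw(z)=0$ for each $i\in I$, whatever the values of the
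other coordinates.
\end{enumerate}
These maps form the space called $E_I$ in~\cite{source}, where the second
condition is written as $\sum_{z_{[k]\setminus J}}\vw(z)=0$ for all
$J\subsetneq I$. The two versions agree in the presence of the first condition.
Indeed, for $J=I\setminus\{i\}$ that sum is a positive multiple of
$\sum_{z_i}\vw(z)$. Conversely, for any $J\subsetneq I$ one can sum first over
a coordinate in $I\setminus J$.

An \emph{interaction decomposition} of a map $\vw$ is an expression
$\vw=\sum_{I\subset[k]}\vw_I$ with each $\vw_I$ pure of type $I$. In
particular, $\vw_\varnothing$ is constant. The following fact is standard.

\begin{proposition}\label{prop:exists}
Every map $\vw:\Z\to V$ has exactly one interaction decomposition.
\end{proposition}

This only serves to show that the components in the theorem are well defined.
The proof of the theorem applies to any given decompositions and never calls on
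it. A proof is nevertheless included in Appendix~\ref{sec:proofs}, along with
the other proofs.

\section{Main results}

Fix a partition $A,B,C$. We call a set of indices \emph{mixed} if it meets each
of $A$, $B$ and $O$. Thus, for $I\subset[m]$ and $J\subset[n]$, the set
$I\sqcup J$ is mixed when it meets both $A$ and $B$ and $J\neq\varnothing$.

\begin{theorem}[{\cite[Theorem~3]{source}}]\label{thm:main}
Let $\vu=\sum_{I\subset[m]}\vu_I$ and $\vv=\sum_{J\subset[n]}\vv_J$ be
interaction decompositions. The model~\eqref{eq:model} satisfies
$Z_A\ci Z_B\mid_X Z_C$ if and only if, for every mixed set $I\sqcup J$,
\[
\langle\vu_I(x),\vv_J(y)\rangle=0\qquad\text{for all }x\in\X,\ y\in\Y .
\]
\end{theorem}

The idea is as follows. Conditional independence writes the logit
$\langle\vu,\vv\rangle$ as a sum of three functions, which ignore the variables
in $B$, in $A$ and in $O$ respectively. A mixed term
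$t=\langle\vu_I,\vv_J\rangle$ sums to zero over a variable from each of these
groups, so $\sum_z t\,\langle\vu,\vv\rangle=0$. The same cancellation shows
that this sum equals $\sum_z t^2$.

For comparison, the proof of this implication in~\cite{source}, the only
published one that we know, passes from a factorization of $P$ to the
conclusion in three stages:
\begin{enumerate}
\item a tensor product construction of the direct sum $\bigoplus_I E_I$, with
an inclusion--exclusion formula for its projections (Proposition~1 there);
\item a double alternating sum, which identifies $\langle\vu_I,\vv_J\rangle$
with a projection of the logit;
\item M\"obius inversion, which shows which projections annihilate a function
of a subset of the variables (Lemma~13 there).
\end{enumerate}
One could streamline these stages with the commuting projections of~\cite{kuo},
or replace the last by the classical log-linear criterion. Either way, one
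first identifies the components of a function on $\X\times\Y$, by a formula or
by uniqueness, and then needs a second argument to see which of them vanish.
Our proof has no identification step, and uses no projections, alternating
sums, uniqueness statement or induction. It also proves the classical
criterion, which is the case where $\X$ is a point, $V=\RR$, $\vu=1$ and $\vv$
is the logarithm of the distribution.

The same cancellation describes the mixed terms when independence fails. Let
$\mathcal L$ be the space of real functions of the form
$\alpha(z_A,z_C)+\beta(z_B,z_C)+\gamma(x)$. The usual ANOVA splitting of a sum
of squares then takes the following form.

\begin{proposition}\label{prop:distance}
Every model~\eqref{eq:model} satisfies
\[
\min_{\ell\in\mathcal L}\ \sum_{x,y}\bigl(\log P(y\mid x)-\ell(x,y)\bigr)^2
=\sum_{I\sqcup J\ \mathrm{mixed}}\ \sum_{x,y}\langle\vu_I(x),\vv_J(y)\rangle^2 .
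\]
\end{proposition}

\section{Examples and discussion}

We illustrate each direction of the proof in a small case. There are two inputs
$x_1,x_2$ and one output $y$, all with values $\pm1$, and the relation of
interest is $X_1\ci X_2\mid_X Y$.

\begin{example}[Parallelograms]
The interaction decompositions have the form
\[
\vu=\bm a_0+x_1\bm a_1+x_2\bm a_2+x_1x_2\bm a_{12},
\qquad \vv=\bm b_0+y\,\bm b_1 .
\]
The only mixed term is $t=c\,x_1x_2y$, where
$c=\langle\bm a_{12},\bm b_1\rangle$. Summing $t\,\langle\vu,\vv\rangle$ over
the eight points gives $8c^2$, whereas summing $t$ against any function of two
of the variables gives $0$. Independence therefore forces $c=0$. The vector
$\bm a_{12}$ measures how far the four input vectors are from a parallelogram,
so this defect must be orthogonal to the difference of the two output vectors.
\end{example}

\begin{example}[The input distribution]
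Take $V=\RR$, $\vu=x_1+x_2$ and $\vv=y$, so that $c=0$. The proof produces
$q\propto e^{x_1y}e^{x_2y}$, which factors for each $y$ and has marginal
$p(x)\propto\cosh(x_1+x_2)$. The choice of $p$ matters. With uniform inputs,
the odds ratio of $X_1$ and $X_2$ given $Y$ is $(\cosh 2)^{-2}\neq1$.
\end{example}

\section{Conclusions}

The correspondence of~\cite{source} between conditional independence and
orthogonality follows from bilinearity and a change in the order of summation.
The argument keeps the generality of the original. It allows any partition of
the input and output variables and any finite factor sizes, and it makes no
spanning assumption on the embeddings. It also keeps the original scope, since
it concerns only the vectors that enter the softmax and says nothing about how
training produces them.

\newpage
\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:exists}]
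We recall the usual construction (see~\cite{kuo}). Let $M_i$ average over
$z_i$. These operators commute and satisfy $M_i^2=M_i$. A map is pure of type
$I$ exactly when $M_i$ annihilates it for $i\in I$ and fixes it for
$i\notin I$. Hence $Q_I=\prod_{i\in I}(1-M_i)\prod_{i\notin I}M_i$ sends every
map to a pure map of type $I$, fixes pure maps of type $I$, and annihilates
pure maps of other types. Expanding $\prod_i\bigl((1-M_i)+M_i\bigr)=1$ gives
the decomposition $\vw=\sum_I Q_I\vw$. Applying $Q_I$ to any interaction
decomposition gives $\vw_I=Q_I\vw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $H=I\sqcup J$, put $t_H(z)=\langle\vu_I(x),\vv_J(y)\rangle$, so that
$\langle\vu,\vv\rangle=\sum_H t_H$. Each variable enters only one side of the
inner product. Hence $t_H$ ignores $z_i$ for $i\notin H$, and sums to zero over
$z_i$ for $i\in H$. For a real function $\varphi$, summing over $z_i$ first
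gives
\begin{equation}\label{eq:rule}
\sum_z t_H(z)\,\varphi(z)=0
\qquad\text{if $\varphi$ ignores some $z_i$ with $i\in H$.}
\end{equation}
In particular $\sum_z t_Ht_K=0$ for $K\neq H$, since some index belongs to one
of these sets and not to the other.

\smallskip
\emph{Only if.} Suppose that $q(x,y)=p(x)P(y\mid x)$, with $p>0$, makes $Z_A$
and $Z_B$ independent given $Z_C$. Then $q(z)=q(z_A,z_C)\,q(z_B\mid z_C)$, and
taking logarithms yields
\[
\sum_K t_K(z)=\log q(z_A,z_C)+\log q(z_B\mid z_C)+\log\frac{N(x)}{p(x)} .
\]
Let $H$ be mixed. Multiply both sides by $t_H(z)$ and sum over $z$. The left
side becomes $\sum_z t_H(z)^2$. The three terms on the right ignore the
variables in $B$, in $A$ and in $O$ respectively, and $H$ meets all three sets.
By~\eqref{eq:rule} the right side becomes $0$. Thus $t_H=0$.

\smallskip
\emph{If.} Suppose that $t_H=0$ for all mixed $H$, and define a distribution on
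$\X\times\Y$ by
\[
q(x,y)\ \propto\ \exp\langle\vu(x),\vv(y)-\vv_\varnothing\rangle
=\prod_{H:\,H\cap O\neq\varnothing}\exp t_H(z).
\]
Since $\vv_\varnothing$ is constant, $q(y\mid x)=P(y\mid x)$, and the marginal
$p$ of $q$ on $\X$ is strictly positive. In the product, each factor either
equals $1$, ignores $z_B$, or ignores $z_A$. So $q(z)=f(z_A,z_C)\,g(z_B,z_C)$
for some positive $f$ and $g$, and
\[
q(z_A,z_B\mid z_C)=\frac{f(z_A,z_C)}{\sum_{a}f(a,z_C)}\cdot
\frac{g(z_B,z_C)}{\sum_{b}g(b,z_C)}
\]
is a product distribution for every $z_C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:distance}]
Keep the notation above and let $r=\sum_{H\ \mathrm{mixed}}t_H$. If $H$ is not
mixed, it misses $A$, $B$ or $O$, so $t_H\in\mathcal L$. Also
$\log N\in\mathcal L$. Hence $\ell_0=\log P-r$ lies in $\mathcal L$.
By~\eqref{eq:rule}, $\sum_z r\,\varphi=0$ for every $\varphi\in\mathcal L$.
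Therefore, for $\ell\in\mathcal L$,
\[
\sum_z(\log P-\ell)^2=\sum_z r^2+\sum_z(\ell_0-\ell)^2 .
\]
The minimum is attained at $\ell=\ell_0$. Its value is
$\sum_z r^2=\sum_{H\ \mathrm{mixed}}\sum_z t_H^2$, because $\sum_z t_Ht_K=0$
for $H\neq K$.
\end{proof}

\end{document}
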